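\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\SO}{SO}

\title{Limits to detecting sparsity patterns in noisy Gaussian tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

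\begin{abstract}
This article bounds the extent to which the chiseling method of Brooksbank, Kassabov, and Wilson can be improved on noisy data. We fill a fixed sparsity pattern with Gaussian entries so that all slices have equal expected energy, rotate each mode at random, and add Gaussian noise. In this model the universal chisel detects its patterns at the best possible signal level, up to a constant factor. When at least half the energy is noise, it also estimates their derivations at the best possible rate. We find the exact threshold at which low-degree polynomials detect any pattern with two dependent modes, a class that includes every chisel pattern. For all other patterns we prove a polynomial gap between low-degree tests and exhaustive search. For instance, a Latin square carrying a small fixed share $\theta$ of the energy requires degree of order $\theta^{-4}$, and that degree suffices.
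\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Our subject is the amount of noise that a sparsity pattern can bear. Let $\Gamma$ be a real tensor with $\ell\geq 3$ modes, each of dimension $d$, and write $[k]=\{1,\ldots,k\}$. Following Brooksbank, Kassabov, and Wilson~\cite{BKW}, we call $\Delta\subseteq[k_1]\times\cdots\times[k_\ell]$ a \emph{sparsity pattern} of $\Gamma$ if mode $a$ can be split into $k_a$ summands, for each $a$, so that every block of $\Gamma$ indexed outside $\Delta$ vanishes. Their method, \emph{chiseling}, looks for such splittings when $\Delta$ satisfies a nontrivial equation
\begin{equation}
\label{eq:chisel}
\delta_1(i_1)+\cdots+\delta_\ell(i_\ell)=0\qquad\text{for all }(i_1,\ldots,i_\ell)\in\Delta .
\end{equation}
They report that the method withstands some noise in experiments. They also set aside general patterns as impractical, naming Latin squares as an example. We ask how much more noise, and how many more patterns, a better method could handle.

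We work with the model
\begin{equation}
\label{eq:model}
\Gamma=\sqrt{\theta}\,(X_1\otimes\cdots\otimes X_\ell)\,\Gamma_0+\sqrt{1-\theta}\,Z .
\end{equation}
Here $\Gamma_0$ has independent Gaussian entries supported on a fixed pattern, the $X_a$ are random rotations, and $Z$ is standard Gaussian noise. The blocks are sized so that every slice of $\Gamma_0$ has the same expected squared norm as a slice of $Z$. Thus $\theta$ is the share of the energy that lies in the signal. To \emph{detect} the pattern is to tell $\Gamma$ from $Z$.

For every pattern, detection by unrestricted tests becomes possible when $\theta^2d^{\ell-2}$ is of order one (Theorem~\ref{thm:all-tests}). What low-degree polynomials can do depends on the \emph{depth} $s$ of the pattern. This is the least number of modes whose indices are dependent when a block is drawn in proportion to its expected energy.

\subsection*{Chisel patterns}
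Patterns satisfying~\eqref{eq:chisel} have depth two. For every pattern of depth two, the singular value computed by \cite[Algorithm~2]{BKW} with the universal chisel detects the pattern once $\theta^2d^{\ell-2}$ is a large constant. For chisel patterns the corresponding singular vector estimates a hidden derivation with error $O(d^{1-\ell/2}/\theta)$. When $\theta\leq1/2$, no estimator improves on chiseling by more than a constant factor (Theorems~\ref{thm:chisel} and~\ref{thm:fano}).

For low-degree tests we also find the constant. Each pattern of depth two determines an explicit matrix, independent of $d$, whose norm we denote by $\kappa$. If $\theta^2d^{\ell-2}$ is held fixed above $1/\kappa$, polynomials of bounded degree detect the pattern with any prescribed error probability. If it is held fixed below $1/\kappa$, no polynomial of degree up to a small multiple of $d^2$ strongly separates $\Gamma$ from $Z$ (Theorem~\ref{thm:two}). For chisel patterns, however sparse, $1/\kappa$ lies between $1/(\ell-1)$ and $\ell-1$, and both ends occur.

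\subsection*{Latin squares and deeper patterns}
When $s\geq3$, polynomials of degree $n$ fail to separate $\Gamma$ from $Z$ unless
\[
\theta^2\,d^{\,\ell-s}\,n^{s/2-1}
\]
is at least a constant. For each large fixed $n$ this bound is attained up to a constant factor (Theorem~\ref{thm:deep}). Hence low-degree methods match the noise tolerance of chiseling only on the patterns that the universal chisel already detects. For $3$-tensors with uniformly weighted blocks, the results read as follows.

\medskip
\begin{center}
\begin{tabular}{lccc}
pattern & depth & all tests & low-degree tests\\ \hline
diagonal blocks & 2 & $\theta^2d\asymp1$ & $\theta^2d=1/2$\\
face blocks & 2 & $\theta^2d\asymp1$ & $\theta^2d=1$\\
$\{(1,1,2),(1,2,1),(2,1,1)\}$ & 2 & $\theta^2d\asymp1$ & $\theta^2d=2$\\
any Latin square & 3 & $\theta^2d\asymp1$ & $\theta^4n\asymp1$ (fixed degree $n$)
\end{tabular}
\end{center}

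\subsection*{Features of our approach}
The closest work on noise concerns small perturbations. Vannieuwenhoven~\cite{V} studies the numerical accuracy of a chiseling algorithm for Grassmann decompositions, and there are perturbation bounds for joint block diagonalization~\cite{CL1,CL2}. Chizewer, Everett, Mithal, and Qiao~\cite{CEMQ} treat the related problem of matching a random tensor to a slightly perturbed rotation of itself. In our setting the noise may outweigh the signal by a power of $d$.

We use the low-degree framework of~\cite{HS,KWB}. The determinant expansion in Section~\ref{sec:overlaps} and the division into small and large overlaps in Section~\ref{sec:two} come from work on spiked Wishart models~\cite{BKWein,BBKMW}. Those models perturb the covariance by a matrix of bounded rank. Our perturbation has rank proportional to $d^\ell$, and the main task is to control the traces of all powers of the overlap.

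Our tests are tensor networks, whose use for invariant problems is developed by Kunisky, Moore, and Wein~\cite{KMW}. In depth two they play the role that short cycles play for the stochastic block model~\cite{MNS}. In higher depth the tradeoff has the form known for tensor PCA of order $s$ in dimension $d^2$ \cite{KWB,KMW,Li,KX}, and summing over many networks of bounded size follows the idea of Li~\cite{Li}. De and Kunisky~\cite{DK} recently found a different tensor problem in which added noise opens a statistical-computational gap.

\subsection*{Scope}
The number of blocks is fixed as $d$ grows, so the curves and surfaces of~\cite{BKW} are covered at any fixed resolution. Theorems~\ref{thm:fano} and~\ref{thm:all-tests} limit all algorithms. The lower bounds in Theorems~\ref{thm:two} and~\ref{thm:deep} limit polynomials. Such bounds are customary evidence of hardness, but they are not lower bounds on running time.

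\subsection*{Outline of paper}
Section~\ref{sec:model} defines the model, the depth, and the constant $\kappa$. In Section~\ref{sec:chiseling} we analyze chiseling and show that its rate is optimal. Section~\ref{sec:overlaps} develops the estimates behind the lower bounds for detection, and Section~\ref{sec:networks} constructs our tests. These tools are applied to depth two in Section~\ref{sec:two} and to all other patterns in Section~\ref{sec:deep}.

\section{Noisy patterns}
\label{sec:model}
We attach weights to the blocks of a pattern. From now on a \emph{pattern} is a rational probability distribution $\mu$ on $\prod_a[k_a]$ whose marginals $\pi_a$ are strictly positive and which differs from $\pi=\pi_1\otimes\cdots\otimes\pi_\ell$. Its support is $\Delta$. The letters $c,C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $\mu$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

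\subsection{The model}
Let $d\geq3$ run through the integers for which every $\pi_a(i)d$ is an integer. On mode $a$, partition $[d]$ into blocks of sizes $\pi_a(i)d$. We identify a function $f$ on $[k_a]$ with the diagonal $d\times d$ matrix that equals $f(i)$ on block $i$, so that $\tr f=d\,\E_{\pi_a}f$. In the same way
\[
w=\mu/\pi-1
\]
defines a diagonal operator $W$ on $(\R^d)^{\otimes\ell}$, and $\tr W=0$.

In~\eqref{eq:model} we take $0<\theta\leq1$ and independent $\Gamma_0\sim N(0,I+W)$, $Z\sim N(0,I)$, and Haar distributed $X_a\in\SO(d)$. Note that $\Gamma_0$ vanishes outside $\Delta$. Let $W^X$ be the conjugate of $W$ by $X_1\otimes\cdots\otimes X_\ell$. The law of $\Gamma$ given $X$, its unconditional law, and the law of pure noise are
\[
\PP_X=N(0,I+\theta W^X),\qquad \PP=\E_X\PP_X,\qquad \QQ=N(0,I).
\]

\subsection{Depth}
Choose an orthonormal basis $\phi_{a0}=1,\phi_{a1},\ldots,\phi_{a,k_a-1}$ of $L^2(\pi_a)$. Then
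\begin{equation}
\label{eq:fourier}
W=\sum_{\alpha\neq0}\hat w(\alpha)\,\phi_{1\alpha_1}\otimes\cdots\otimes\phi_{\ell\alpha_\ell},
\qquad
\hat w(\alpha)=\E_\mu\prod_a\phi_{a\alpha_a}(i_a).
\end{equation}
The factor on mode $a$ is traceless if $a$ lies in $\supp\alpha=\{a:\alpha_a\neq0\}$, and is the identity otherwise.

\begin{defn}
The \emph{depth} $s$ of $\mu$ is the least size of $\supp\alpha$ over all $\alpha\neq0$ with $\hat w(\alpha)\neq0$. The \emph{signal strength} is $\lambda=\theta^2d^{\ell-s}$.
\end{defn}

Thus $2\leq s\leq\ell$, and any $s-1$ indices are independent under $\mu$. For $a\neq b$, let $R_{ab}$ be the matrix with entries $\E_\mu[\phi_{ai}\phi_{bj}]$ for $i,j\geq1$, and let $R_{aa}=0$. Define symmetric block matrices $R$ and $K$, and a number $\kappa$, by
\[
R=[R_{ab}]_{a,b\in[\ell]},\qquad K=[R_{ab}\otimes R_{ab}]_{a,b\in[\ell]},\qquad \kappa=\|K\| .
\]
They are nonzero precisely when $s=2$.

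\subsection{Chisel patterns have depth two}
The matrix $R$ acts on tuples $\delta=(\delta_a)$ of mean-zero functions $\delta_a\in L^2(\pi_a)$, and
\begin{equation}
\label{eq:additive}
\langle\delta,(I+R)\delta\rangle=\E_\mu\big(\delta_1(i_1)+\cdots+\delta_\ell(i_\ell)\big)^2 .
\end{equation}
This is the form that defines additive principal components~\cite{DBS}. Its kernel $\cL$ consists of the mean-zero solutions of~\eqref{eq:chisel}. We call $\mu$ a \emph{chisel pattern} if $\cL\neq0$.

This covers every real chisel of~\cite{BKW}. Indeed, suppose that $\sum_b\mathcal{C}_{jb}\delta_b(i_b)=0$ on $\Delta$ for a row $j$ of a chisel $\mathcal C$, and that some $\mathcal C_{ja}\delta_a$ is not constant. The means of the functions $\mathcal C_{jb}\delta_b$ sum to zero, so subtracting them gives a nonzero element of $\cL$.

\begin{prop}
\label{prop:kappa}
A chisel pattern has depth two, and $1/(\ell-1)\leq\kappa\leq\ell-1$.
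\end{prop}

\begin{proof}
Cauchy--Schwarz gives $\|R_{ab}\|\leq1$, and hence the upper bound. Take $0\neq\delta\in\cL$, and normalize its $h\geq2$ nonzero components to unit vectors $u_a$. These functions are linearly dependent in $L^2(\mu)$. So the $h\times h$ matrix $r_{ab}=\langle u_a,R_{ab}u_b\rangle$ has eigenvalue $-1$. It has trace zero, whence $\sum r_{ab}^2\geq1+1/(h-1)$. The Rayleigh quotient of $K$ at $(u_a\otimes u_a)_a$ is $h^{-1}\sum r_{ab}^2\geq1/(h-1)$.
\end{proof}

\begin{ex}
Let $\mu$ be uniform on $\Delta$. For $k\geq2$ diagonal blocks we may take $R_{ab}=I$ for all $a\neq b$, so $\kappa=\ell-1$. For face blocks, $\Delta=\{(i,i,1,\ldots,1):i\in[k]\}$, only $R_{12}=R_{21}=I$ is present and $\kappa=1$. If $\Delta$ consists of the permutations of $(2,1,\ldots,1)$, then $R_{ab}=-1/(\ell-1)$ and $\kappa=1/(\ell-1)$. In a Latin square of order at least two, any two of the three indices are independent, so the depth is three.
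\end{ex}

\subsection{Polynomial tests}
We measure the power of polynomials of degree $n$ by
\[
\sep_n=\sup_f\frac{|\E_\PP f-\E_\QQ f|}{\sqrt{\max\{\Var_\PP f,\Var_\QQ f\}}},
\]
where $f$ ranges over the nonconstant polynomials of degree at most $n$ in the entries of $\Gamma$. If $f$ attains the ratio $r$, then comparing $f$ with the midpoint of its two means errs with probability at most $4/r^2$ under either law. One speaks of \emph{strong separation} when the ratio tends to infinity with $d$.

\section{Chiseling}
\label{sec:chiseling}
For a tuple $D=(D_1,\ldots,D_\ell)$ of $d\times d$ matrices, let $D_a\Gamma$ be the result of applying $D_a$ to mode $a$, and put
\[
|D|^2=\frac1d\sum_a\|D_a\|_F^2,\qquad q(D)=d^{-\ell}\,\|D_1\Gamma+\cdots+D_\ell\Gamma\|_F^2 .
\]
Up to transposition, the zeros of $q$ are the derivations of $\Gamma$ for the universal chisel. They include the scalar tuples with sum zero, whose orthogonal complement is
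\[
\cV=\{D:\tr D_1=\cdots=\tr D_\ell\}.
\]
Algorithm~2 of~\cite{BKW} skips the scalar derivations and takes the next singular vector. In our notation it computes a minimizer $\hat D$ of $q$ on the unit sphere of $\cV$. Its target is the space $\cL^X$ of tuples $\delta^X=(X_a\delta_aX_a^\top)_a$ with $\delta\in\cL$.

The algorithm as stated in~\cite{BKW} accepts $\hat D$ when $q(\hat D)$ is near $0$. Under heavy noise $q(\hat D)$ is near $1$, so we move the cutoff. We make no other change.

\subsection{Chiseling tolerates noise}

\begin{thm}
\label{thm:chisel}
Let $\mu$ have depth two, so that $\lambda=\theta^2d^{\ell-2}$. Let $-\zeta<0$ be the least eigenvalue of $R$.
\begin{enumerate}
\item[(a)] The test that reports a pattern when $q(\hat D)<1-\zeta\theta/2$ errs with probability at most $C\lambda^{-1/2}$ under both $\PP$ and $\QQ$.
\item[(b)] If $\mu$ is a chisel pattern, then $\zeta=1$ and $\E\dist(\hat D,\cL^X)\leq C\lambda^{-1/2}$.
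\end{enumerate}
\end{thm}

\begin{proof}
The matrix $R$ is nonzero and traceless, so it does have a negative eigenvalue. By equivariance we may take $X=I$. The computations include $\QQ$ as the case $\theta=0$.

We first find $\bar q=\E q$. The variances of the entries of $\Gamma$, divided by $d^\ell$, define a random index $x\in[d]^\ell$. Its block has law $(1-\theta)\pi+\theta\mu$, and within that block its coordinates are independent and uniform. Each $x_a$ is uniform on $[d]$. For $D\in\cV$ put $t=d^{-1}\tr D_a$, and let $t+\delta_a(i)$ be the mean diagonal entry of $D_a$ on block $i$. Then
\[
\bar q(D)=|D|^2+\sum_{a\neq b}\E\,D_a(x_a,x_a)D_b(x_b,x_b)
=|D|^2+\ell(\ell-1)t^2+\theta\langle\delta,R\delta\rangle .
\]
The map $D\mapsto\delta$ is an orthogonal projection. Hence the eigenvalues of $\bar q$ on $\cV$ are $\ell$, $1$, and those of $I+\theta R$. The least is $1-\zeta\theta$. For a chisel pattern,~\eqref{eq:additive} shows that $\zeta=1$, that the lowest eigenspace is $\cL$, and that the next eigenvalue is larger by at least $c\theta$.

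Let $\xi$ be the operator norm of $q-\bar q$. We claim that
\begin{equation}
\label{eq:fluctuation}
\E\,\xi\leq Cd^{1-\ell/2}.
\end{equation}
Expand $d^\ell q(D)=\sum_{a,b}\langle D_a\Gamma,D_b\Gamma\rangle$. If $|D|=1$, each term differs from its mean by at most $d\,\|\Phi(\Gamma,\Gamma)-\E\Phi(\Gamma,\Gamma)\|$ for a matrix-valued bilinear map $\Phi$. For $a=b$ we use $\Phi(\Gamma,\Gamma')=\Gamma_{(a)}(\Gamma'_{(a)})^{\top}$, where $\Gamma_{(a)}$ is the $d\times d^{\ell-1}$ flattening. For $a\neq b$ we use $\Phi(\Gamma,\Gamma')=\sum_z\Gamma_z\otimes\Gamma'_z$, summed over the $h=d^{\ell-2}$ matrix slices on modes $a,b$.

Let $\Gamma'$ be an independent copy of $\Gamma$. The tensors $(\Gamma\pm\Gamma')/\sqrt2$ are again independent copies. Also, a constant multiple of $Z$ is distributed as $\Gamma$ plus an independent centered Gaussian. Jensen's inequality therefore gives
\begin{align*}
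\E\|\Phi(\Gamma,\Gamma)-\E\Phi(\Gamma,\Gamma)\|
&\leq\E\|\Phi(\Gamma,\Gamma)-\Phi(\Gamma',\Gamma')\|\\
&\leq2\,\E\|\Phi(\Gamma,\Gamma')\|\leq C\,\E\|\Phi(Z,Z')\|,
\end{align*}
with $Z,Z'$ independent and standard. It remains to bound the last expectation by $Cd^{\ell/2}$. Recall that the norm of a standard Gaussian $r\times r'$ matrix has $L^p$ norm $O(\sqrt r+\sqrt{r'}+\sqrt p)$ \cite[Theorem~4.4.5]{Ver}.

For $a=b$, condition on $Z$. Then $\Phi(Z,Z')$ is distributed as $(Z_{(a)}Z_{(a)}^\top)^{1/2}$ times a standard Gaussian $d\times d$ matrix, and the bound follows.

For $a\neq b$ we compare moments in the manner of~\cite{HT,Pisier}. Put $Y=\Phi(Z,Z')$ and
\[
\psi(z_1,\ldots,z_{2p})=\E\tr\big(Z_{z_1}Z_{z_2}^\top\cdots Z_{z_{2p-1}}Z_{z_{2p}}^\top\big).
\]
By Wick's formula $0\leq\psi\leq\psi_0:=\psi(1,\ldots,1)$. Since $\sum_zZ_z$ is distributed as $\sqrt h\,Z_1$, the values of $\psi$ sum to $h^p\psi_0$. Hence $\E\tr(YY^\top)^p=\sum\psi^2\leq h^p\psi_0^2$. For $p=d$ we have $\psi_0\leq(Cd)^p$, so $\E\|Y\|\leq Cd\sqrt h$. This proves~\eqref{eq:fluctuation}.

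The number $q(\hat D)$ is within $\xi$ of the least eigenvalue of $\bar q$. Part (a) now follows from Markov's inequality. For (b), let $\bar M$ be the operator on $\cV$ that represents $\bar q$. As $\hat D$ is an eigenvector for $q$,
\[
c\theta\dist(\hat D,\cL)\leq|(\bar M-(1-\theta)I)\hat D|\leq2\xi .\qedhere
\]
\end{proof}

\subsection{No estimator has a better rate}

\begin{thm}
\label{thm:fano}
Let $\mu$ be a chisel pattern, let $\theta\leq1/2$, and let $d\geq C$. Every measurable estimator $\tilde D=\tilde D(\Gamma)$ with $|\tilde D|=1$ satisfies
\[
\E\dist(\tilde D,\cL^X)\geq c\min\{1,\lambda^{-1/2}\}.
\]
\end{thm}

\begin{proof}
Put $\varepsilon=\varepsilon_0\min\{1,\lambda^{-1/2}\}$. We shall choose a small constant $\eta$, and then a smaller constant $\varepsilon_0$. Let $A_1,\ldots,A_\ell$ be skew-symmetric matrices with independent uniform entries $\pm d^{-1/2}$ above the diagonal. Condition them on the event $\max_a\|A_a\|\leq C$, which has probability at least $1/2$. If the $Y_a$ are independent Haar rotations, then so are the $X_a=Y_ae^{\varepsilon A_a}$. We reveal $Y$ to the estimator, and may then assume $Y=I$.

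The covariances of $\PP_X$ and $\PP_I$ have spectra in $[1/2,C]$. Their Kullback--Leibler divergence is thus at most
\[
C\theta^2\|W^X-W\|_F^2\leq C\theta^2\varepsilon^2d^\ell\leq C\varepsilon_0^2d^2 .
\]
This also bounds the mutual information $I(A;\Gamma)$.

Fix a unit tuple $D$, and an $\eta\varepsilon$-net of the unit sphere of $\cL$. As $\lambda\leq d^{\ell-2}$, the net can be taken of size polynomial in $d$. If $\dist(D,\cL^X)\leq\eta\varepsilon$, then $|D-\delta^X|\leq3\eta\varepsilon$ for some $\delta$ in the net. Since $\delta^X=\delta+\varepsilon[A,\delta]+O(\varepsilon^2)$, it follows that
\begin{equation}
\label{eq:signs}
\big|\varepsilon^{-1}(D-\delta)-[A,\delta]\big|\leq4\eta .
\end{equation}

Some $\delta_a$ takes two values that differ by at least $\ell^{-1/2}$. The two blocks define a rectangle of at least $cd^2$ entries of $[A_a,\delta_a]$. These entries have size at least $(\ell d)^{-1/2}$, and before conditioning their signs are independent and uniform. By~\eqref{eq:signs}, all but $16\ell\eta^2d^2$ of the signs agree with those of the fixed matrix $D_a-\delta_a$. For small $\eta$ the exceptions make up less than a quarter of the rectangle.

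Hoeffding's inequality and a union bound over the net now give
\[
\Pr\big(\dist(D,\cL^X)\leq\eta\varepsilon\big)\leq e^{-c_1d^2}
\]
for large $d$, where $c_1$ does not depend on $D$ or $\varepsilon_0$. By Fano's inequality,
\[
\Pr\big(\dist(\tilde D,\cL^X)\leq\eta\varepsilon\big)\leq\frac{I(A;\Gamma)+\log2}{c_1d^2}\leq\frac12
\]
when $\varepsilon_0$ is small and $d$ is large.
\end{proof}

\section{Overlaps}
\label{sec:overlaps}
Our lower bounds for detection come from comparing $W$ with a randomly rotated copy. Define random variables $y_j$ and $c_m$ by
\begin{gather*}
y_j=\frac{\theta^{2j}}{2j}\tr\big((WW^X)^j\big),\\
\sum_{m\geq0}c_mz^m=\det(I-z\theta^2WW^X)^{-1/2}=\exp\Big(\sum_{j\geq1}y_jz^j\Big).
\end{gather*}

\subsection{Overlaps control tests}
The following expansion is known for spiked covariance models~\cite{BKWein,BBKMW}. We include its short proof.

\begin{lem}
\label{lem:expansion}
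We have $\sep_n^2\leq\sum_{1\leq m\leq n/2}\E c_m$. If $\theta\|W\|<1$, then also $\chi^2(\PP\,\|\,\QQ)=\sum_{m\geq1}\E c_m$.
\end{lem}

\begin{proof}
Let $h_\nu$ be the orthonormal Hermite polynomials for $\QQ$, and let $\E_A$ denote expectation under $N(0,I+A)$. The identity $\E_Ae^{\langle t,\Gamma\rangle-\langle t,t\rangle/2}=e^{\langle t,At\rangle/2}$ shows that $\E_Ah_\nu$ vanishes for odd $|\nu|$. For even $|\nu|$ it is a homogeneous polynomial in $A$ of degree $|\nu|/2$.

If $\|A\|,\|B\|<1$, the two likelihood ratios with respect to $\QQ$ are square integrable. A Gaussian integral shows that their inner product is $\det(I-AB)^{-1/2}$. By Parseval's identity this equals $\sum_\nu\E_Ah_\nu\,\E_Bh_\nu$. Compare homogeneous parts, substitute $A=\theta W^{X}$ and $B=\theta W^{X'}$, and average over independent $X,X'$. The result is
\[
\sum_{|\nu|=2m}(\E_\PP h_\nu)^2=\E c_m .
\]
The first claim follows by expanding $f$ in the $h_\nu$ and applying Cauchy--Schwarz. The second is Parseval's identity again.
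\end{proof}

\subsection{Traces of words}
We need two facts about a Haar rotation $X\in\SO(d)$. The first is concentration of measure \cite[Theorem~5.17]{Meckes}: if $F$ is $L$-Lipschitz for the Frobenius norm, then
\begin{equation}
\label{eq:concentration}
\Pr(|F-\E F|\geq u)\leq2e^{-cdu^2/L^2}
\end{equation}
with $c$ absolute.

The second is integration by parts. Let $T$ run over the matrices $e_xe_y^\top-e_ye_x^\top$ with $x<y$, and let $\partial_T$ differentiate along $X\mapsto e^{uT}X$. Then $\E\,\partial_TF=0$ for smooth $F$. If $B=XAX^\top$ with $A$ constant, then $\partial_TB=[T,B]$. For every matrix $Y$,
\begin{equation}
\label{eq:casimir}
\sum_TTYT=Y^\top-(\tr Y)I .
\end{equation}

A \emph{word} is a product of letters that alternate between two types, $A$ and $XAX^\top$. Each letter has its own constant matrix $A$, which is diagonal, traceless, and of norm at most one. The next bound is uniform in $d$ and in the length of the word. Its proof uses the Schwinger--Dyson equation for Haar measure (cf.~\cite{CGM}).

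\begin{lem}
\label{lem:words}
A word $P$ of length $r$ satisfies $\|\tr P\|_p\leq C^r\sqrt p$ for all $p\geq1$.
\end{lem}

\begin{proof}
The function $\tr P$ is $2r\sqrt d$-Lipschitz, so $\|\tr P-\E\tr P\|_p\leq Cr\sqrt p$ by~\eqref{eq:concentration}. Let $b_r$ be the supremum of $|\E\tr P|$ over words of length $r$. We have $b_1=0$, and we must show that $b_r\leq C^r$.

If $r\geq3$ is odd, the first and last letters have the same type and can be merged under the trace. Their product is $\tau I+2B$, where $|\tau|\leq1$ and $B$ is a letter of that type. So $b_r\leq b_{r-2}+2b_{r-1}$.

If $r$ is even, shift the word cyclically so that it begins with a constant letter. Write $P=P_jP_j'$, where $P_j$ consists of the first $j$ letters. Then $\partial_TP=\sum_{j=1}^r(-1)^{j-1}P_jTP_j'$. Summing $\E\tr(T\,\partial_TP)=0$ over $T$ and using~\eqref{eq:casimir}, we get
\[
\sum_{j=1}^r(-1)^j\,\E\big[\tr P_j\,\tr P_j'-\tr(P_j^\top P_j')\big]=0 .
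\]
Every trace here has size at most $d$, and $\tr P_r\tr P_r'=d\tr P$. Hence
\[
|\E\tr P|\leq r+\sum_{j<r}\E|\tr P_j| .
\]
In both cases $b_r\leq Cr^2+2\sum_{j<r}b_j$, and the bound follows by induction.
\end{proof}

\begin{prop}
\label{prop:overlap}
Let $t$ be an integer with $2\leq t\leq s$, and put $\lambda_t=\theta^2d^{\ell-t}$. For all $j,m,p\geq1$,
\begin{align}
\|y_j\|_p&\leq(C\lambda_t)^j\,p^{r_j/2},\qquad\text{where } r_j=\max\{0,\ell-j(\ell-t)\}\leq t,\label{eq:y}\\
\|c_m\|_2&\leq(C\lambda_t\,m^{t/2-1})^m .\label{eq:c}
\end{align}
\end{prop}

\begin{proof}
Substitute~\eqref{eq:fourier} for the $2j$ factors of $(WW^X)^j$. This writes the trace as a sum of at most $C^j$ terms. Each is a coefficient of size at most $C^j$ times a product of $\ell$ independent traces, one per mode. After rescaling, each of these is the trace of an alternating product of $2j$ factors, every one of which is a letter or the identity.

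Every $\alpha$ with $\hat w(\alpha)\neq0$ has at most $\ell-t$ zero entries. So a term has at most $2j(\ell-t)$ identity factors, and at most $j(\ell-t)$ modes contain two or more of them. At least $r_j$ modes therefore contain at most one. On such a mode, a cyclic shift leaves the trace of a word of length $2j$ or $2j-1$.

Apply Lemma~\ref{lem:words} to $r_j$ of these modes. Bound each of the other $\ell-r_j\leq j(\ell-t)$ traces by $d$. This proves~\eqref{eq:y}.

Next,
\[
c_m=\sum_{h=1}^m\frac1{h!}\sum_{j_1+\cdots+j_h=m}y_{j_1}\cdots y_{j_h}.
\]
There are $2^{m-1}$ products in all. By H\"older's inequality and~\eqref{eq:y} with $p=2h$, a product of $h$ factors has $L^2$ norm at most $(C\lambda_t)^m(2h)^{ht/2}$. Since $h!\geq(h/e)^h$, we obtain~\eqref{eq:c}.
\end{proof}

\subsection{Unrestricted tests}
With no limit on computation, all patterns become detectable at the same scale.

\begin{thm}
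\label{thm:all-tests}
For every pattern the following hold.
\begin{enumerate}
\item[(a)] The total variation distance between $\PP$ and $\QQ$ is at most $C\theta d^{\ell/2-1}$.
\item[(b)] If $\theta d^{\ell/2-1}\geq C$, some test errs with probability at most $e^{-d^2}$ under both laws.
\end{enumerate}
\end{thm}

\begin{proof}
In (a) we may assume that $\lambda_2=\theta^2d^{\ell-2}$ is small, and so $\theta\|W\|<1$. Lemma~\ref{lem:expansion} and~\eqref{eq:c} with $t=2$ give $\chi^2(\PP\,\|\,\QQ)\leq\sum_{m\geq1}(C\lambda_2)^m\leq2C\lambda_2$. The total variation distance is at most the square root of this.

For (b), let $\Gamma$ have law $\QQ$ or $\PP_X$. Let $A=A_1\otimes\cdots\otimes A_\ell$ with all $\|A_a\|\leq1$. By the Hanson--Wright inequality \cite[Theorem~6.2.1]{Ver}, $\langle\Gamma,A\Gamma\rangle$ is within $C(d^{\ell/2}\sqrt u+u)$ of its mean, except with probability $2e^{-u}$.

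The deviation is multilinear in the $A_a$. Its supremum is thus at most twice its maximum when each $A_a$ ranges over a $1/(2\ell)$-net of the unit ball. These nets have size $e^{O(d^2)}$. So with probability at least $1-e^{-d^2}$ all the deviations are at most $Cd^{\ell/2+1}$.

By~\eqref{eq:fourier}, the same then holds for $\langle\Gamma,W^Y\Gamma\rangle$, uniformly over $Y\in\SO(d)^\ell$. Its mean is $0$ under $\QQ$. Under $\PP_X$ its mean at $Y=X$ is $\theta d^\ell\,\E_\pi w^2$. Thus $\max_Y\langle\Gamma,W^Y\Gamma\rangle$ distinguishes the two laws.
\end{proof}

\section{Networks}
\label{sec:networks}
We now build the polynomials that meet our lower bounds. In this section $\lambda$ and $m$ are fixed, $\theta=\sqrt\lambda\,d^{-(\ell-s)/2}$, and $d\to\infty$. If $s=\ell$, this requires $\lambda\leq1$.

\subsection{Networks produce invariants}
A \emph{network} $H$ on a set of $2m$ vertices is a tuple $(\sigma_1,\ldots,\sigma_\ell)$ of involutions without fixed points. We view it as a multigraph in which $v$ and $\sigma_av$ are joined by an edge of color $a$. Isomorphisms preserve colors. A map $\iota$ from the edges to $[d]$ gives each vertex an index $\iota(v)\in[d]^\ell$. Put
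\[
f_H(\Gamma)=\sum_\iota\Big(\prod_v\frac{\partial}{\partial t_{\iota(v)}}\Big)e^{\langle t,\Gamma\rangle-\langle t,t\rangle/2}\,\Big|_{t=0}.
\]
This is the Wick-ordered contraction of $2m$ copies of $\Gamma$ along $H$. It has degree $2m$ and mean zero under $\QQ$, and it can be evaluated in $d^{O(m)}$ arithmetic operations. It is invariant under rotations of the modes, so its laws under $\PP$ and $\PP_I$ agree.

\subsection{Folds produce signal}

\begin{defn}
A \emph{fold} of $H$ is an involution $\rho\in\Aut H$ without fixed points such that, at every vertex $v$, exactly $s$ colors satisfy $\sigma_av\neq\rho v$.
\end{defn}

The quotient $H/\rho$ has the $m$ pairs $\{v,\rho v\}$ as vertices. Two distinct pairs are joined by an edge of color $a$ when $\sigma_a$ exchanges them. So $H/\rho$ is a loopless, $s$-regular, properly edge-colored multigraph.

Given any such multigraph $F$, label each edge of color $a$ with an element of $[k_a-1]$. Let $\alpha(e)$ list the labels at the vertex $e$, with $0$ for each absent color. Define
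\[
\val(F)=\sum_{\text{labelings}}\ \prod_e\hat w(\alpha(e)),\qquad
\beta(H)=\sum_{\text{folds }\rho}\val(H/\rho),
\]
and put
\[
B_m=\frac1{(2m)!}\sum_H\beta(H)^2,
\]
where the sum is over all connected networks on $[2m]$.

\begin{prop}
\label{prop:networks}
Let $\omega=1$ if $s<\ell$, and let $\omega=1+\|W\|$ if $s=\ell$. Then
\[
\liminf_{d\to\infty}\ \sep_{2m}^2\geq\lambda^mB_m\,\omega^{-2m}.
\]
\end{prop}

\begin{proof}
Let $H$ and $H'$ be connected networks with $2m$ vertices each. Under $\PP_I$,
\[
\E\,e^{\langle t+t',\Gamma\rangle-\langle t,t\rangle/2-\langle t',t'\rangle/2}
=\exp\Big(\tfrac\theta2\langle t,Wt\rangle+\tfrac\theta2\langle t',Wt'\rangle+\langle t,(I+\theta W)t'\rangle\Big).
\]
So $\E f_Hf_{H'}$ is a sum over perfect matchings $\rho$ of the vertices of $H\sqcup H'$. A pair within one network carries $\theta W$, and a \emph{crossing} pair carries $I+\theta W$. The mean $\E f_H$ is the corresponding sum for $H$ alone. Thus the covariance is the sum over matchings with at least one crossing pair.

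Expand further by~\eqref{eq:fourier}. Each pair $e$ receives a label $\alpha(e)\neq0$ with coefficient $\theta\hat w(\alpha(e))$. A crossing pair may instead receive the label $0$ with coefficient $1$. The sum over $\iota$ now factors over the colors $a$ and the cycles of $\rho\cup\sigma_a$. A cycle through the pairs $e_1,\ldots,e_r$, which we say has length $r$, contributes
\[
d\,\E_{\pi_a}\big[\phi_{a,\alpha(e_1)_a}\cdots\phi_{a,\alpha(e_r)_a}\big].
\]

To count the powers of $d$ in a nonzero term, charge $1/r$ to each pair on each cycle of length $r$. Charge a further $-(\ell-s)/2$ to each pair with a nonzero label, for its factor $\theta$. We claim that every pair has total charge at most $\ell/2$.

A pair labeled $0$ is crossing, so all $\ell$ of its cycles have length at least two. Its charge is at most $\ell/2$, with equality only if they all have length two. If $\alpha(e)\neq0$, then the cycle of each color in $\supp\alpha(e)$ has length at least two, because the term would otherwise vanish. There are at least $s$ such colors, so the charge is at most
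\[
\frac s2+(\ell-s)-\frac{\ell-s}2=\frac\ell2 .
\]
Equality holds only if $\supp\alpha(e)$ has size $s$, its colors give cycles of length two, and the other colors give cycles of length one.

In a term where every pair has charge $\ell/2$, all cycles have length at most two. This says that $\rho$ commutes with every $\sigma_a$. All other terms are smaller by a positive power of $d$, and the number of terms does not depend on $d$.

The leading terms of $\E f_H$ therefore come from folds. Orthonormality makes the two labels on a cycle of length two agree in that color. Hence
\[
\E_\PP f_H=d^{\ell m/2}\big(\lambda^{m/2}\beta(H)+o(1)\big).
\]

In a leading term of the covariance, the vertices of $H$ that lie in crossing pairs form a nonempty set preserved by every $\sigma_a$. As $H$ is connected, $\rho$ is an isomorphism $H\to H'$. The full contribution of an isomorphism is a sum of $d^{\ell m}$ products, each of $2m$ diagonal entries of $I+\theta W$. So the covariance is $o(d^{\ell m})$ for nonisomorphic networks, while
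\[
\Var_\PP f_H\leq d^{\ell m}\big(|\Aut H|\,\omega^{2m}+o(1)\big).
\]
Here we used that $\theta\to0$ when $s<\ell$. Keeping only the label $0$ gives the same covariance bounds under $\QQ$.

Finally, assume $B_m>0$ and put $f=\sum\beta(H)f_H/|\Aut H|$, summed over isomorphism classes of connected networks. Since $B_m=\sum\beta(H)^2/|\Aut H|$ over these classes, the two means of $f$ differ by $d^{\ell m/2}(\lambda^{m/2}B_m+o(1))$. Both variances are at most $d^{\ell m}(B_m\omega^{2m}+o(1))$.
\end{proof}

\subsection{Counting folded networks}
\label{sec:counting}
There are $(2m)!/(2^mm!)$ involutions $\rho$ of $[2m]$ without fixed points. Fix one, and number its pairs by $[m]$. A network with fold $\rho$ is specified by its quotient $F$ on $[m]$ together with, for each edge of $F$, one of the two bijections between the pairs at its ends. We call these networks the \emph{lifts} of $F$.

A connected network has connected quotients. Conversely, a connected $F$ has a connected lift. Indeed, a spanning tree lifts to two trees, and any further edge can be lifted so as to join them.

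\section{The threshold for depth two}
\label{sec:two}
Proposition~\ref{prop:overlap} loses a constant factor. To remove the loss we need the Gaussian tail, with its correct variance, for the traces that make up $y_1$. Let $G$ be the vector with coordinates
\[
G_a(i,j)=2^{-1/2}\tr\big(\phi_{ai}X_a\phi_{aj}X_a^\top\big),\qquad a\in[\ell],\quad i,j\in[k_a-1],
\]
and let $|G|$ be its Euclidean norm. These coordinates are eigenfunctions of the Laplacian, and we exploit this as in~\cite{Meckes2}.

\begin{lem}
\label{lem:tail}
For $0<\varepsilon<1$ there are $\eta,C>0$, depending on $\mu$ and $\varepsilon$, such that
\[
\Pr(|G|\geq r)\leq Ce^{-(1-\varepsilon)r^2/2}\qquad\text{for }0\leq r\leq\eta d .
\]
\end{lem}

\begin{proof}
We may assume that $d$ is large. Fix a mode $a$, and put $A_i=\phi_{ai}$ and $A'_j=X_aA_jX_a^\top$. For a unit vector $(t_{ij})$ let
\[
F=\sum t_{ij}G_a(i,j),\qquad J=\sum t_{ij}[A'_j,A_i],\qquad \tau=\frac{\|J\|_F^2}{2d}.
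\]
Then $J$ is skew-symmetric and $\partial_TF=2^{-1/2}\tr(TJ)$, so $\sum_T(\partial_TF)^2=2d\tau$. By~\eqref{eq:casimir} we have $\sum_T[T,[T,A'_j]]=-2dA'_j$, so $\sum_T\partial_T^2F=-2dF$. Let $M(u)=\E e^{uF}$. Summing $\E\,\partial_T(e^{uF}\partial_TF)=0$ over $T$ gives
\[
M'(u)=u\,\E[\tau e^{uF}].
\]

Expanding the commutators, we find
\[
\tau=\frac1d\sum t_{ij}t_{i'j'}\big(\tr(A_iA_{i'}A'_{j'}A'_j)-\tr(A_iA'_jA_{i'}A'_{j'})\big).
\]
The first trace has mean $d$ if $(i,j)=(i',j')$, and mean $0$ otherwise. The second has bounded mean by Lemma~\ref{lem:words}. So $\E\tau=1+O(1/d)$. Moreover $\tau$ is $Cd^{-1/2}$-Lipschitz, and~\eqref{eq:concentration} gives $\Pr(\tau>1+\varepsilon/6)\leq2e^{-c\varepsilon^2d^2}$.

We always have $\tau\leq C$ and $|F|\leq Cd$. Also $M(u)\geq1$, because $\E F=0$. For small $\eta$ and $0\leq u\leq\eta d$, it follows that
\[
M'(u)\leq u\big((1+\varepsilon/6)M(u)+Ce^{C\eta d^2-c\varepsilon^2d^2}\big)\leq(1+\varepsilon/3)\,uM(u).
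\]
Thus $M(u)\leq e^{(1+\varepsilon/3)u^2/2}$. The modes are independent, so the same bound holds with $F$ replaced by $\langle t,G\rangle$ for any unit vector $t$.

Choose a finite set of unit vectors, independent of $d$, for which $|G|\leq(1+\varepsilon/3)\max_t\langle t,G\rangle$. Apply the Chernoff bound to each. The lemma follows, since $(1+\varepsilon/3)^{-3}\geq1-\varepsilon$.
\end{proof}

\begin{thm}
\label{thm:two}
Let $\mu$ have depth two, and hold $\lambda=\theta^2d^{\ell-2}$ fixed.
\begin{enumerate}
\item[(a)] If $\lambda\kappa<1$, there are $c,C>0$, depending on $\mu$ and $\lambda$, such that $\sep_n\leq C$ whenever $n\leq cd^2$.
\item[(b)] For each even $m\geq6$,
\[
\liminf_{d\to\infty}\ \sep_{2m}^2\geq\frac{(\lambda\kappa)^m}{2m}.
\]
So if $\lambda\kappa>1$, then for each $\varepsilon>0$ a polynomial of bounded degree gives a polynomial-time test with both errors below $\varepsilon$ for all large $d$.
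\end{enumerate}
\end{thm}

\begin{proof}
(a) Constants may now depend on $\lambda$. By taking $c$ small we may assume that $d$ is large. Choose $\varepsilon>0$ and $p>1$ with $p(\lambda\kappa+\varepsilon)<1-\varepsilon$. Let $\mathcal E$ be the event $|G|\leq\eta d$, where $\eta$ is at most the constant of Lemma~\ref{lem:tail}.

Expand $y_1$ by~\eqref{eq:fourier}. Only labels with equal supports contribute, so
\[
y_1=\frac{\theta^2}2\sum_{|S|\geq2}d^{\ell-|S|}2^{|S|/2}\sum_{\supp\alpha=\supp\alpha'=S}\hat w(\alpha)\hat w(\alpha')\prod_{a\in S}G_a(\alpha_a,\alpha'_a).
\]
The sets of size two contribute $\frac\lambda2\langle G,KG\rangle$. On $\mathcal E$ the larger sets contribute at most $C\eta|G|^2$ in absolute value. For small $\eta$ we therefore have $|y_1|\leq(\lambda\kappa+\varepsilon)|G|^2/2$ on $\mathcal E$. Integrating the tail bound of Lemma~\ref{lem:tail} gives $\E[1_{\mathcal E}\,e^{p|y_1|}]\leq C$.

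Next, take $t=2$ in~\eqref{eq:y}. As $r_2=\max\{0,4-\ell\}\leq1$, the variable $y_2$ is subgaussian uniformly in $d$. So $\E e^{p'|y_2|}\leq C$, where $p'$ is conjugate to $p$. The remaining terms satisfy
\[
\sum_{j\geq3}|y_j|\leq d^\ell\sum_{j\geq3}(\theta\|W\|)^{2j}\leq C\theta^6d^\ell=C\lambda^3d^{6-2\ell}\leq C .
\]
Since $\sum_m|c_m|\leq\exp\sum_j|y_j|$, H\"older's inequality shows that $\E[1_{\mathcal E}\sum_m|c_m|]\leq C$.

On the complement of $\mathcal E$, Cauchy--Schwarz and~\eqref{eq:c} give
\[
\sum_{1\leq m\leq n/2}\E[1_{\mathcal E^c}|c_m|]\leq C^n\Pr(\mathcal E^c)^{1/2}\leq C^{n+1}e^{-(1-\varepsilon)\eta^2d^2/4}.
\]
This is bounded for $n\leq cd^2$. Now apply Lemma~\ref{lem:expansion}.

(b) Let $H$ be a connected network on $[2m]$ with a fold $\rho$. Then $H/\rho$ is an $m$-cycle. As $\ell>2$, each pair of $\rho$ is an edge of $H$. So the simple graph underlying $H$ is a circular ladder or a M\"obius ladder, and its rungs are the pairs of $\rho$. As $m\geq5$, the rungs are exactly the edges that lie on two $4$-cycles. Hence $\rho$ is the only fold of $H$.

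A cycle whose edges have colors $a_1,\ldots,a_m$ has value $\tr(R_{a_1a_2}\cdots R_{a_ma_1})$. The squares of these values, summed over all proper colorings, give $\tr K^m$. There are $(m-1)!/2$ cycles on $[m]$. Each colored cycle has $2^m$ lifts, all connected. By Section~\ref{sec:counting},
\[
B_m=\frac1{2^mm!}\cdot\frac{(m-1)!}2\cdot2^m\tr K^m=\frac{\tr K^m}{2m}\geq\frac{\kappa^m}{2m}.
\]
Proposition~\ref{prop:networks} completes the proof.
\end{proof}

\section{Deeper patterns}
\label{sec:deep}
When $s\geq3$ we have $R=0$, so the form $q$ of Section~\ref{sec:chiseling} has the same mean under $\PP$ as under $\QQ$. Networks still see the pattern. Their quotients now have valence at least three, and the number of quotients grows faster than any exponential. We must check that their values are not too small and that different folds do not cancel.

\begin{lem}
\label{lem:many}
If $s\geq3$, then $B_m\geq(c\,m^{s/2-1})^m$ for all large even $m$.
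\end{lem}

\begin{proof}
Fix a set $S$ of $s$ colors that is the support of some $\alpha$ with $\hat w(\alpha)\neq0$. Let $v_m=\sum_F\val(F)^2$, where $F$ runs over the multigraphs on $[m]$ that consist of one perfect matching for each color in $S$. Let $g_a$, for $a\in S$, be independent standard Gaussian matrices of size $(k_a-1)\times(k_a-1)$. By Wick's formula $v_m=\E\,U^m$, where
\[
U=\sum_{\supp\alpha=\supp\alpha'=S}\hat w(\alpha)\hat w(\alpha')\prod_{a\in S}g_a(\alpha_a,\alpha'_a).
\]
Write $U=U_0\prod_a\|g_a\|_F$. The factors are independent, and $U_0$ is not almost surely zero. If $g$ has $N$ entries and $m$ is even, then $\E\|g\|_F^m=N(N+2)\cdots(N+m-2)$. Hence
\begin{equation}
\label{eq:vm}
v_m\geq(\E U_0^2)^{m/2}\big((m-1)!!\big)^s .
\end{equation}

We first discard the disconnected $F$. For even $j$ with $2\leq j\leq m/2$ we have $\E U_0^j\,\E U_0^{m-j}\leq\E U_0^m$, and
\[
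\frac{\E\|g\|_F^j\ \E\|g\|_F^{m-j}}{\E\|g\|_F^m}
\leq j^N\,\frac{(j-1)!!\,(m-j-1)!!}{(m-1)!!}
=j^N\binom{m/2}{j/2}\binom mj^{-1}
\leq j^N\binom mj^{-1/2}.
\]
The value is multiplicative over components. So the disconnected $F$ contribute at most
\[
\sum_j\binom mjv_jv_{m-j}\leq v_m\sum_jj^C\binom mj^{1-s/2}\leq v_m\sum_jj^C(j/m)^{j/2}=o(v_m).
\]

Let $\mathcal H$ be the set of pairs $(H,\rho)$ in which $H$ is a connected network on $[2m]$ and $\rho$ is a fold whose quotient uses only the colors in $S$. By Section~\ref{sec:counting} and~\eqref{eq:vm}, for large $m$,
\begin{equation}
\label{eq:main-term}
\frac1{(2m)!}\sum_{(H,\rho)\in\mathcal H}\val(H/\rho)^2\geq\frac{v_m}{2^{m+1}m!}\geq(c\,m^{s/2-1})^m .
\end{equation}

We next discard the pairs for which $H$ has a second fold $\rho'$. The automorphisms of a connected network act freely on its vertices. So $\rho$ and $\rho'$ generate a group of some order $r\geq4$ with $b=2m/r\leq m/2$ orbits, each an alternating $r$-cycle. For given $r$ there are $(2m)!/(r^bb!)$ such pairs $(\rho,\rho')$.

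For $a\notin S$ we have $\sigma_a=\rho$. For $a\in S$, the involution $\sigma_a$ commutes with $\rho$ and $\rho'$, so it is determined by the image of one point in each orbit. It permutes the orbits in one of at most $2^bb^{b/2}$ ways, and there are then at most $r^b$ choices of images. Now $r^b\leq4^m$ and $|\val(H/\rho)|\leq C^m$. The discarded pairs thus contribute at most
\[
C^m\sum_r\frac{(2^bb^{b/2}r^b)^s}{r^bb!}\leq C^m\,m^{(s/2-1)m/2}
\]
to the left side of~\eqref{eq:main-term}. For large $m$ this is less than half the right side. Every remaining pair has $\beta(H)=\val(H/\rho)$, and the lemma follows.
\end{proof}

\begin{thm}
\label{thm:deep}
Let $\mu$ have depth $s\geq3$, and let $\lambda=\theta^2d^{\ell-s}$. There are $c,C>0$, depending only on $\mu$, with the following properties.
\begin{enumerate}
\item[(a)] For all $d$, $\theta$, and $n$ with $\lambda n^{s/2-1}\leq c$, we have $\sep_n^2\leq C\lambda n^{s/2-1}$.
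\item[(b)] If $\lambda$ and $n\geq C$ are held fixed and $\lambda n^{s/2-1}\geq C$, then
\[
\liminf_{d\to\infty}\ \sep_n\geq2^n .
\]
The polynomials that attain this can be evaluated in $d^{O(n)}$ arithmetic operations.
\end{enumerate}
\end{thm}

\begin{proof}
Lemma~\ref{lem:expansion} and~\eqref{eq:c} with $t=s$ give $\sep_n^2\leq\sum_{m\geq1}(C\lambda n^{s/2-1})^m$, which proves (a).

For (b), let $m$ be the largest even integer with $2m\leq n$, so that $m\geq n/4$. By Proposition~\ref{prop:networks} and Lemma~\ref{lem:many},
\[
\liminf_{d\to\infty}\ \sep_n^2\geq(c\lambda m^{s/2-1})^m .
\]
When $C$ is large, this is at least $256^m\geq4^n$.
\end{proof}

\begin{ex}
For a Latin square, $s=\ell=3$ and $\lambda=\theta^2$. At every fixed $\theta>0$ the pattern can be detected in polynomial time with any prescribed error probability. For a fixed target separation and small $\theta$, the least degree that works as $d\to\infty$ has order $\theta^{-4}$. When $\theta$ is a large multiple of $d^{-1/2}$, chiseling still detects chisel patterns, whereas a Latin square requires degree at least of order $d^2$.
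\end{ex}

Combining Theorems~\ref{thm:chisel}, \ref{thm:all-tests}, and~\ref{thm:deep} gives a dichotomy.

\begin{coro}
Fix a pattern and $0<\varepsilon<1$, and let $\theta^2=d^{2-\ell+\varepsilon}$. As $d\to\infty$, exhaustive search detects the pattern with vanishing error. If the depth is two, so does the universal chisel. If the depth is $s\geq3$, then $\sep_n\to0$ for every sequence of degrees $n=o(d^{2-2\varepsilon/(s-2)})$.
\end{coro}

\section{Summary}
We studied fixed sparsity patterns with Gaussian entries and slices of equal expected energy, hidden by random rotations and Gaussian noise. On chisel patterns, the signal level needed by the universal chisel can be lowered by at most a constant factor. For low-degree tests the exact limit is $\theta^2d^{\ell-2}=1/\kappa$. Both statements extend to all patterns of depth two. Every other pattern is detectable at the same scale in principle, but polynomial tests then need degree at least of order $d^2$.

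We have not determined the exact constant for unrestricted tests. We have also shown that Theorem~\ref{thm:deep}(a) is sharp only for fixed degrees, and not for degrees that grow as a power of $d$.

\begin{thebibliography}{99}

\bibitem{BBKMW}
A.~S. Bandeira, J.~Banks, D.~Kunisky, C.~Moore, and A.~S. Wein, \emph{Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs}, Proc. COLT, 2021.

\bibitem{BKWein}
A.~S. Bandeira, D.~Kunisky, and A.~S. Wein, \emph{Computational hardness of certifying bounds on constrained PCA problems}, Proc. ITCS, 2020.

\bibitem{BKW}
P.~A. Brooksbank, M.~D. Kassabov, and J.~B. Wilson, \emph{Detecting sparsity patterns in tensor data}, arXiv:2408.17425.

\bibitem{CL2}
Y.~Cai and P.~Li, \emph{Identification of matrix joint block diagonalization}, arXiv:2011.01111.

\bibitem{CL1}
Y.~Cai and R.-C. Li, \emph{Perturbation analysis for matrix joint block diagonalization}, Linear Algebra Appl. \textbf{581} (2019), 163--197.

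\bibitem{CEMQ}
J.~Chizewer, S.~Everett, D.~Mithal, and Y.~Qiao, \emph{Random tensor isomorphism under orthogonal and unitary actions}, arXiv:2603.27128.

\bibitem{CGM}
B.~Collins, A.~Guionnet, and E.~Maurel-Segala, \emph{Asymptotics of unitary and orthogonal matrix integrals}, Adv. Math. \textbf{222} (2009), 172--215.

\bibitem{DK}
D.~De and D.~Kunisky, \emph{Statistical-to-computational gaps in central limit theorems for high-dimensional tensors}, arXiv:2611.15803.

\bibitem{DBS}
D.~J. Donnell, A.~Buja, and W.~Stuetzle, \emph{Analysis of additive dependencies and concurvities using smallest additive principal components}, Ann. Statist. \textbf{22} (1994).

\bibitem{HT}
U.~Haagerup and S.~Thorbj{\o}rnsen, \emph{Random matrices and $K$-theory for exact $C^*$-algebras}, Doc. Math. \textbf{4} (1999), 341--450.

\bibitem{HS}
S.~B. Hopkins and D.~Steurer, \emph{Efficient Bayesian estimation from few samples: community detection and related problems}, Proc. FOCS, 2017.

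\bibitem{KX}
P.~K. Kothari and J.~Xu, \emph{Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices}, arXiv:2510.03061.

\bibitem{KMW}
D.~Kunisky, C.~Moore, and A.~S. Wein, \emph{Tensor cumulants for statistical inference on invariant distributions}, arXiv:2404.18735.

\bibitem{KWB}
D.~Kunisky, A.~S. Wein, and A.~S. Bandeira, \emph{Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio}, arXiv:1907.11636.

\bibitem{Li}
Z.~Li, \emph{A smooth computational transition in tensor PCA}, arXiv:2509.09904.

\bibitem{Meckes2}
E.~Meckes, \emph{On the approximate normality of eigenfunctions of the Laplacian}, Trans. Amer. Math. Soc. \textbf{361} (2009), 5377--5399.

\bibitem{Meckes}
E.~Meckes, \emph{The random matrix theory of the classical compact groups}, Cambridge University Press, 2019.

\bibitem{MNS}
E.~Mossel, J.~Neeman, and A.~Sly, \emph{Reconstruction and estimation in the planted partition model}, Probab. Theory Related Fields \textbf{162} (2015), 431--461.

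\bibitem{Pisier}
G.~Pisier, \emph{Random matrices and subexponential operator spaces}, Israel J. Math. \textbf{203} (2014), 223--273.

\bibitem{V}
N.~Vannieuwenhoven, \emph{A chiseling algorithm for low-rank Grassmann decomposition of skew-symmetric tensors}, arXiv:2410.14486.

\bibitem{Ver}
R.~Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
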